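# R-LINEAR CONVERGENCE OF THE MODIFIED GOLDEN RATIO ALGORITHM FROM ALL STARTING POINTS IS UNDECIDABLE FOR PSEUDOMONOTONE PROBLEMS

Claude

*Autonomous unpublished manuscript*

*Abstract.* We study how far the hypotheses for R-linear convergence of the modified golden ratio algorithm of Yin, Liu and Yang can be weakened on finite-dimensional semialgebraic problems with a unique solution. For monotone equilibrium problems with a Lipschitz-type condition, the error bound is shown to be necessary and sufficient for R-linear convergence from all starting points, although no uniformity in the starting point is required. For pseudomonotone Lipschitz variational inequalities in $\mathbb R^{32}$, the same property is shown to be undecidable for every admissible choice of the parameters. Moreover, every sufficient condition that an algorithm can verify misses a problem with this property. Three examples show that the necessity theorem needs uniqueness, semialgebraicity and monotonicity.

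*Keywords:* equilibrium problem; variational inequality; golden ratio algorithm; error bound; R-linear convergence; undecidability

*MSC 2020:* 47J25, 65K15, 90C33, 03D35

## 1. Introduction

Throughout, $C$ is a nonempty closed convex subset of $\mathbb R^d$ and $f\colon C\times C\to\mathbb R$ vanishes on the diagonal. The equilibrium problem [5] asks for $u\in C$ with

$$f(u,y)\ge 0\quad\forall\, y\in C. \tag{1.1}$$

Its solution set is written $\mathrm{EP}(f)$. The choice $f(x,y)=\langle F(x),y-x\rangle$ gives the variational inequality for a mapping $F$, with solution set $\mathrm{VI}(F,C)$.

Golden ratio methods solve one strongly convex program per iteration:

$$x_n=(1-\delta_n)y_n+\delta_nx_{n-1},\qquad y_{n+1}=\operatorname{prox}_{\lambda_nf(y_n,\cdot)}(x_n). \tag{1.2}$$

They were introduced for variational inequalities by Malitsky [11], and a self-adaptive version for (1.1) is due to Yang and Liu [18]. Yin, Liu and Yang [19] allowed the stepsizes to increase and tied $\delta_n$ to the ratio $\lambda_n/\lambda_{n-1}$. They proved convergence for pseudomonotone problems and R-linear convergence for strongly pseudomonotone ones. For variational inequalities, after a small change of the stepsize rule, they also derived the R-linear rate from an error bound. We use this condition in the following form: for some $\sigma_1,\sigma_2>0$,

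$$\operatorname{dist}(x,\mathrm{EP}(f))\le\sigma_1r(x)\quad\text{whenever }x\in C,\ r(x)\le\sigma_2, \tag{1.3}$$

where $r(x)=\|x-\operatorname{prox}_{f(x,\cdot)}(x)\|$. Remark 4.1 of [19] observes that such a bound is hard to check on a given problem. Since then, the range of the weight has been enlarged in [1], [15], and the R-linear rate of Soe, Tam and Vetrivel [15] again rests on an error bound. One may therefore ask for the weakest condition that gives this rate, and whether it can be checked.

The closest converse results that we know are those of Luke, Teboulle and Thao [10], Theorem 3.12, and van Treek et al. [17], Proposition 3. They deduce an error bound when every step of a fixed point iteration reduces the distance to the solution set by a common factor. The conclusion in [19] is much weaker: each orbit satisfies $\limsup\|x_n-u\|^{1/n}<1$. This allows arbitrarily long slow phases, so those results do not apply.

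We treat semialgebraic problems with a unique solution. In the monotone case, (1.3) cannot be weakened on any such problem: if it fails, an open set of starting points has errors bounded below by a negative power of $n$ (Theorem 3.1). In the pseudomonotone case, (1.3) is not necessary, and no verifiable condition is both necessary and sufficient (Theorem 4.1 and Corollary 4.1).

Undecidability is known for the stability of saturated linear systems [4] and, very recently, of polynomial vector fields [9], [14]. There stability itself is in question, whereas all our orbits converge and only the rate is undecidable. As in [14], we start from Hilbert's tenth problem. The idea of forcing real variables to be nearly integral by periodic functions goes back to Richardson [13]. Semialgebraic data contain no such functions, so we obtain the effect from resonance along the orbit.

Section 2 collects the tools. Section 3 recalls the algorithm and treats monotone equilibrium problems. Section 4 contains the undecidability theorem, and Section 5 gives the examples.

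## 2. Preliminaries

**Definition 2.1.** The bifunction $f$ is

(i) *monotone* if $f(x,y)+f(y,x)\le0$ for all $x,y\in C$;

(ii) *pseudomonotone* if $f(x,y)\ge0$ implies $f(y,x)\le0$;

(iii) *of Lipschitz type* with constant $c>0$ if, for all $x,y,z\in C$,
$$f(x,y)+f(y,z)\ge f(x,z)-c\|x-y\|^2-c\|y-z\|^2 .$$

A mapping $F$ is monotone or pseudomonotone if $\langle F(x),y-x\rangle$ is. If $F$ is $L$-Lipschitz, then (iii) holds with $c=L/2$.

For a convex lower semicontinuous $g\colon C\to\mathbb R$, the point $\operatorname{prox}_{\lambda g}(x)$ minimizes $\lambda g+\frac12\|\cdot-x\|^2$ over $C$.

**Lemma 2.1** ([2]). *If $z=\operatorname{prox}_{\lambda g}(x)$, then $\lambda(g(w)-g(z))\ge\langle x-z,w-z\rangle$ for all $w\in C$.*

**Definition 2.2.** A set is *semialgebraic* if it is described by a first-order formula, that is, by finitely many polynomial inequalities, logical connectives and quantifiers over real variables. A mapping is semialgebraic if its graph is. In decision problems, the data are given by such formulas with integer coefficients.

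**Lemma 2.2** ([16], [6]). (i) *The truth of a first-order sentence with integer coefficients is decidable.*

(ii) *If $p$ lies in the closure of a semialgebraic set $A$, there is a continuous semialgebraic curve $\pi$ on $[0,1]$ with $\pi(0)=p$ and $\pi((0,1])\subset A$.*

(iii) *If $g,h$ are continuous semialgebraic functions on $[0,1]$ and $g^{-1}(0)\subset h^{-1}(0)$, then $|h|\le K|g|^a$ for some $K,a>0$.*

**Lemma 2.3** (Matiyasevich; see [8]). *No algorithm decides whether a polynomial in nine variables with integer coefficients has a zero in $\mathbb N^9$, where $\mathbb N=\{0,1,\dots\}$.*

The next fact is standard in stochastic approximation [3].

**Lemma 2.4.** *Let $W$ be continuous and let $\{z_n\}$ be a bounded sequence with $z_{n+1}=z_n+\gamma_n(W(z_n)+o(1))$, where $0\le\gamma_n\to0$ and $\sum\gamma_n=\infty$. Then every cluster point of $\{z_n\}$ lies on a solution of $\dot z=W(z)$ that is bounded on $\mathbb R$.*

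*Proof.* The polygon with value $z_n$ at time $\sum_{j<n}\gamma_j$ is bounded and Lipschitz. Shift time so that the terms of a convergent subsequence occur at time zero. Apply the Arzelà–Ascoli theorem and pass to the limit in the integral form of the recursion. □

Following [12], the *R-factor* of a sequence $x_n\to u$ is $\limsup\|x_n-u\|^{1/n}$. The convergence is *R-linear* if this factor is less than one.

## 3. Main part

In this section we use the following conditions:

(A1) $f$ is monotone;

(A2) $f$ is of Lipschitz type with constant $c$;

(A3) $f(x,\cdot)$ is convex and lower semicontinuous on $C$ for each $x\in C$;

(A4) $\mathrm{EP}(f)=\{u\}$;

(A5) $C$ and $f$ are semialgebraic.

**Algorithm 3.1** (Yin, Liu and Yang [19]).

*Step 0.* Fix $\lambda_0=\lambda_1>0$, $\mu\in(0,1)$, $\theta\in(1/(2-\mu),1)$ and a summable sequence $p_n\ge0$. Take starting points $x_0,y_0,y_1\in C$ and put $n=1$.

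*Step 1.* Compute $x_n$ and $y_{n+1}$ from (1.2) with
$$\delta_n=\min\Big\{\tfrac12\Big(\sqrt{1+4\theta\lambda_n/\lambda_{n-1}}-1\Big),1\Big\}.$$

*Step 2.* Put $D_n=f(y_{n-1},y_{n+1})-f(y_{n-1},y_n)-f(y_n,y_{n+1})$ and
$$\lambda_{n+1}=\min\Big\{\frac{\mu(\|y_n-y_{n-1}\|^2+\|y_{n+1}-y_n\|^2)}{4\delta_nD_n},\ \lambda_n+p_n\Big\},$$
where the quotient is read as $+\infty$ if $D_n\le0$. Increase $n$ by one and go to Step 1.

**Remark 3.1.** Thus $\delta_n(1+\delta_n)=\theta\lambda_n/\lambda_{n-1}$ whenever $\delta_n<1$, which is the relation used in the proofs of [19]. We omit the stopping test $y_{n+1}=x_n=y_n$, after which the iterates are constant.

The parameters $\lambda_0,\mu,\theta,\{p_n\}$ are arbitrary but fixed. Put
$$\underline\lambda=\min\Big\{\lambda_0,\frac{\mu}{4c}\Big\},\qquad \bar\lambda=\lambda_0+\sum p_n,\qquad \delta=\tfrac12\big(\sqrt{1+4\theta}-1\big).$$

**Lemma 3.1** (cf. [19], Lemma 3.1). *Under* (A2) *and* (A3), *we have $\underline\lambda\le\lambda_n\le\bar\lambda$ and $\sum|\lambda_{n+1}-\lambda_n|\le2\bar\lambda$. There is $n_0\geq1$, independent of the starting points, such that $\delta_n\le2/3$ for $n\ge n_0$.*

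*Proof.* The quotient in Step 2 is at least $\mu/(4c)$, which gives the bounds by induction. The increases of $\lambda_n$ add up to at most $\sum p_n$, so the decreases add up to at most $\bar\lambda$. Finally, $\theta\lambda_n/\lambda_{n-1}\le1+p_{n-1}/\underline\lambda\le10/9$ for large $n$. □

By (1.2) and Lemma 3.1, $\{x_n\}$ converges R-linearly if and only if $\{y_n\}$ does. We say that a problem has *property* (R) if this happens, with a solution as the limit, for all starting points.

**3.1. Approximate solutions and stability.** For $\eta\ge0$, call $v\in C$ an *$\eta$-solution* if
$$f(v,w)\ge-\eta(\|w-v\|+\eta)\quad\forall\,w\in C.$$
Below, $K\ge1$ denotes constants that depend only on the problem and the parameters.

**Lemma 3.2.** *Assume* (A1)–(A4). *Let $x,y\in C$, $\lambda\in[\underline\lambda,\bar\lambda]\cup\{1\}$ and $z=\operatorname{prox}_{\lambda f(y,\cdot)}(x)$.*

(i) *The point $z$ is a $K(\|x-y\|+\|z-y\|)$-solution.*

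(ii) *If $v$ is an $\eta$-solution, then $\|z-v\|\le K(\|x-v\|+\|y-v\|+\eta)$. In particular, $r(v)\le K\eta$.*

(iii) *If $v_j$ is an $\eta_j$-solution and $\eta_j\to0$, then $v_j\to u$.*

*Proof.* (i) Put $e=\|x-y\|+\|z-y\|$. The case $e=0$ is Lemma 2.1, so let $e>0$. Lemma 2.1 and (A2) give
$$f(z,w)\ge-\lambda^{-1}e\|w-z\|-ce^2-c\|w-z\|^2 .$$
Hence $f(z,w)\ge-Ke^2$ if $\|w-z\|\le e$. Since $f(z,\cdot)$ is convex and vanishes at $z$, it follows that $f(z,w)\ge-Ke\|w-z\|$ if $\|w-z\|>e$.

(ii) Put $e=\|x-v\|+\|y-v\|+\eta$. If $e=0$, then $z=v$. So we may assume $\|z-v\|>e>0$. Let $w$ be the point of the segment $[v,z]$ at distance $e$ from $v$. By (A2) and (A1),
$$f(y,w)-f(y,v)\ge f(v,w)-c\|y-w\|^2-c\|w-v\|^2\ge-(2+5c)e^2 .$$
Convexity gives $f(y,z)-f(y,v)\ge-(2+5c)e\|z-v\|$. On the other hand, Lemma 2.1 gives
$$\lambda(f(y,v)-f(y,z))\ge\|z-v\|^2-e\|z-v\|.$$
Thus $\|z-v\|\le(1+\lambda(2+5c))e$.

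(iii) Suppose that $\|v_j-u\|\ge\varepsilon>0$ along a subsequence. We may assume that $w_j=u+\varepsilon(v_j-u)/\|v_j-u\|$ converges to some $w\in C$, and then $w\ne u$. For $y\in C$, convexity and (A1) give
$$f(y,w_j)\le\eta_j(\|y-u\|+\varepsilon+\eta_j),$$
so $f(y,w)\le0$. By (A2) for the triple $(w,y,w)$, we get $f(w,y)\ge-2c\|y-w\|^2$ for all $y\in C$. Convexity improves this to $f(w,y)\ge0$, contrary to (A4). □

For $n\ge1$ and constants $\varrho_1,\varrho_2>0$, put
$$e_n=\|x_n-y_n\|+\|y_n-y_{n-1}\|+\|y_{n+1}-y_n\|,$$
$$N_n(v)=\big(\|x_n-v\|^2+\varrho_1\|y_n-y_{n-1}\|^2+\varrho_2\|x_n-y_n\|^2\big)^{1/2}.$$
The function $N_n$ is 1-Lipschitz. The next lemma makes the energy estimate of [19] uniform in the starting points and extends it to approximate solutions.

**Lemma 3.3.** *Assume* (A1)–(A4). *There are $\varrho_1,\varrho_2>0$ and $M\ge1$, independent of the starting points, such that for $1\le m\le n$ and every $\eta$-solution $v$,*

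$$N_n(v)\le M\big(N_m(v)+(n-m)\eta\big), \tag{3.1}$$

$$\sum_{j\ge m}e_j^2\le M^2N_m(u)^2, \tag{3.2}$$

$$\max\{r(y_{n+1}),\,N_n(y_{n+1})\}\le Me_n. \tag{3.3}$$

*Moreover, $N_{n+1}(u)^2\le N_n(u)^2-\varrho_2e_n^2$ for all large $n$.*

*Proof.* Let $n\ge2$, $g_n=x_n-y_n$ and $h_n=y_{n+1}-y_n$. Since $x_{n-1}-y_n=g_n/\delta_n$, Lemma 2.1 at steps $n$ and $n-1$ gives
$$\lambda_nf(y_n,v)+\lambda_nD_n\ge\langle x_n-y_{n+1},v-y_{n+1}\rangle+\frac{\lambda_n}{\lambda_{n-1}\delta_n}\langle g_n,h_n\rangle .$$
We bound $D_n$ by Step 2 and use the identity
$$\|x_{n+1}-v\|^2-\|x_n-v\|^2=(1-\delta_{n+1})\big(2\langle x_n-y_{n+1},v-y_{n+1}\rangle-(1+\delta_{n+1})\|g_n-h_n\|^2\big).$$
For $E_n=\|x_n-v\|^2+\varrho_1\|h_{n-1}\|^2$ this yields
$$E_{n+1}-E_n\le2(1-\delta_{n+1})\lambda_nf(y_n,v)+R_n,$$
where
$$\begin{aligned}R_n={}&(1-\delta_{n+1})\Big(\frac{\mu\lambda_n(\|h_{n-1}\|^2+\|h_n\|^2)}{2\delta_n\lambda_{n+1}}-(1+\delta_{n+1})\|g_n-h_n\|^2-\frac{2\lambda_n\langle g_n,h_n\rangle}{\lambda_{n-1}\delta_n}\Big)\\&+\varrho_1(\|h_n\|^2-\|h_{n-1}\|^2).\end{aligned}$$
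Put $\varrho_0=(1-\delta)\mu/(2\delta)$. If $\lambda_{n-1}=\lambda_n=\lambda_{n+1}$, then
$$R_n=-\frac{1-\delta}{\delta}\big(\theta\|g_n\|^2+2(1-\theta)\langle g_n,h_n\rangle+(\theta-\mu)\|h_n\|^2\big)+(\varrho_1-\varrho_0)(\|h_n\|^2-\|h_{n-1}\|^2).$$
The form in the first bracket is positive definite because $\theta(2-\mu)>1$. Take $\varrho_1$ slightly larger than $\varrho_0$. Then $R_n$ is negative definite in $(g_n,h_{n-1},h_n)$.

By continuity there is $\varrho_2>0$ such that $R_n\le-2\varrho_2e_n^2$ whenever $\lambda_n/\lambda_{n-1}$ and $\lambda_{n+1}/\lambda_n$ lie in a fixed neighbourhood of 1. Call such an index $n\ge2$ *regular*. By Lemma 3.1, the number of other indices is at most some $B$ independent of the starting points. Since $\|g_{n+1}\|\le e_n$, every regular index satisfies

$$N_{n+1}(v)^2\le N_n(v)^2-\varrho_2e_n^2+2(1-\delta_{n+1})\lambda_nf(y_n,v). \tag{3.4}$$

With $v=u$ this proves the last assertion.

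By (A1), $f(y_n,v)\le\eta(\|y_n-v\|+\eta)$. So (3.4) gives $N_{n+1}(v)\le N_n(v)+K\eta$ at regular indices. At every index, Lemma 3.2 (ii) gives
$$e_n+N_{n+1}(v)\le K(N_n(v)+\eta).$$
Using the latter bound at most $B$ times, we obtain (3.1). Next, sum (3.4) with $v=u$ over the regular indices $j\geq m$. Each of the other indices contributes at most $KN_m(u)^2$, which proves (3.2). Finally, $y_{n+1}$ is a $Ke_n$-solution by Lemma 3.2 (i), so (3.3) follows from Lemma 3.2 (ii) and the definition of $N_n$. □

By (3.2) and Lemma 3.2 (i), (iii), all orbits converge to $u$.

**3.2. Necessity of the error bound.**

**Theorem 3.1.** *Assume* (A1)–(A5). *Then property* (R) *holds if and only if the error bound* (1.3) *holds. If* (1.3) *fails, there are $a,\beta>0$ and a relatively open set of starting triples in $C^3$ for which*
$$\|x_n-u\|\ge\beta n^{-1/a}\quad\text{for all large }n.$$
*This set contains triples $x_0=y_0=y_1$ arbitrarily close to $u$.*

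*Proof.* If (1.3) holds, then (3.3) gives $N_n(u)\le M(1+\sigma_1)e_n$ for large $n$. The last assertion of Lemma 3.3 then yields (R).

Suppose that (1.3) fails. Call a unit vector *critical* if it is the limit of $(w_j-u)/\|w_j-u\|$ for some $w_j\in C\setminus\{u\}$ with $w_j\to u$ and $r(w_j)=o(\|w_j-u\|)$. There are $w_j\in C$ with $r(w_j)\le1/j$ and $\|w_j-u\|>jr(w_j)$. They tend to $u$ by Lemma 3.2 (i), (iii), so critical vectors exist.

Let $k$ be critical. Then $(0,k,0)$ lies in the closure of the semialgebraic set
$$\{(t,k',s)\colon t>0,\ u+tk'\in C,\ r(u+tk')=st\}.$$
By Lemma 2.2 (ii), (iii), for all small $t>0$ there is a point $u+tk+o(t)$ of $C$ with residual $O(t^{1+a})$, where $a>0$. Apply Lemma 3.2 (i) and decrease $a$. For all small $t$ we obtain a $t^{1+a}$-solution $v_k(t)=u+tk+o(t)$.

Put $\varepsilon=1/(16M)$. Choose a finite $\varepsilon$-net in the set of critical vectors and an exponent $a$ valid for all its members. There is $\varepsilon_1\in(0,\varepsilon]$ with the following property:

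> (∗) If $y\in C$, $0<t=\|y-u\|\le\varepsilon_1$ and $r(y)\le\varepsilon_1t$, then some $t^{1+a}$-solution $v$ satisfies $\|v-y\|\le3\varepsilon t$.

Indeed, for small $\varepsilon_1$, compactness of the unit sphere shows that $(y-u)/t$ is within $\varepsilon$ of a critical vector. It is then within $2\varepsilon$ of a member $k$ of the net, and we take $v=v_k(t)$.

Say that an index $m$ is *slow at scale $t>0$* if some $y\in C$ satisfies
$$\|y-u\|=t,\qquad r(y)\le\varepsilon_1t,\qquad N_m(y)\le\varepsilon_1t .$$
Let $m$ be slow at a scale $t\le t_0$, where $t_0\le\varepsilon_1$ is small and independent of the orbit. Put $T=\lceil\varepsilon t^{-a}\rceil\le2\varepsilon t^{-a}$ and take $v$ from (∗). For $m\le n\le m+2T$, inequality (3.1) gives
$$N_n(v)\le M(4\varepsilon t+4\varepsilon t)=t/2.$$
Hence $\|x_n-y\|\le11t/16$, and

$$\|x_n-u\|\ge\tfrac5{16}t\qquad(m\le n\le m+2T). \tag{3.5}$$

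Since $N_m(u)\le2t$, inequality (3.2) provides $m'\in[m+T,m+2T]$ with $e_{m'}\le2Mt/\sqrt T$. If $t_0$ is small, then $Me_{m'}\le\varepsilon_1t/4$, and in particular $e_{m'}\le t/16$. Thus
$$t'=\|y_{m'+1}-u\|\ge t/4,$$
and (3.3) shows that $m'$ is slow at scale $t'$. Also, by (3.1),

$$t'\le MN_1(u)+t_0/16. \tag{3.6}$$

Now choose $y\in C$ with $0<t_1=\|y-u\|\le t_0/(4M)$ and $r(y)\le\varepsilon_1t_1$. Such points exist arbitrarily close to $u$. For all starting triples near $(y,y,y)$, the index $m_1=1$ is slow at scale $t_1$. Then $N_1(u)\le2t_1$, so the right side of (3.6) is at most $t_0$, and the argument can be repeated indefinitely.

We obtain indices $m_j$ and scales $t_j$ with $m_{j+1}\ge m_j+\varepsilon t_j^{-a}$ and $t_{j+1}\ge t_j/4$. For $m_{j+1}\le n\le m_{j+2}$, inequality (3.5) gives
$$\|x_n-u\|\ge\frac{t_j}{16}\ge\frac1{16}\Big(\frac\varepsilon n\Big)^{1/a}.\qquad□$$

**Remark 3.2.** Condition (1.3) is a first-order sentence. Hence, among problems satisfying (A1)–(A5), property (R) is decidable and does not depend on the parameters of the algorithm.

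## 4. Analysis of pseudomonotone variational inequalities

Now let $C=\mathbb R^d$ and $f(x,y)=\langle F(x),y-x\rangle$. Then $y_{n+1}=x_n-\lambda_nF(y_n)$, $r(x)=\|F(x)\|$, and Algorithm 3.1 is Algorithm 4.1 of [19]. We consider the conditions:

(B1) $F$ is pseudomonotone on $\mathbb R^d$;

(B2) $F$ is Lipschitz on $\mathbb R^d$;

(B3) $F$ is semialgebraic and $\mathrm{VI}(F,\mathbb R^d)=\{0\}$.

Under these conditions all orbits converge to $0$ by [19], Theorem 4.1.

**Theorem 4.1.** *For every admissible choice of $\lambda_0,\mu,\theta,\{p_n\}$ there are $q<1$ and an algorithm that assigns to each nonconstant $Q\in\mathbb Z[X_1,\dots,X_9]$ a mapping $F_Q\colon\mathbb R^{32}\to\mathbb R^{32}$ with the following properties. It satisfies* (B1)–(B3), *it violates* (1.3), *and:*

(i) *if $Q$ has no zero in $\mathbb N^9$, then for all starting points the R-factors of $\{x_n\}$ and $\{y_n\}$ are at most $q$;*

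(ii) *if $Q$ has a zero in $\mathbb N^9$, then there are starting points $x_0=y_0=y_1$, arbitrarily close to $0$, for which $\sum\|x_n\|=\sum\|y_n\|=\infty$.*

**Corollary 4.1.** *Property* (R) *is undecidable among mappings on $\mathbb R^{32}$ satisfying* (B1)–(B3). *Moreover, if an algorithm accepts only those members of this class that have property* (R), *then it fails to accept some member that has property* (R).

*Proof.* Otherwise, run the algorithm on $F_Q$ in parallel with a search for a zero of $Q$. Exactly one of the two succeeds, contrary to Lemma 2.3. □

**Remark 4.1.** By Lemma 2.2 (i), the corollary applies to every condition expressed by a first-order sentence in $F$, and to every computable list of alternative conditions of this kind. Strong pseudomonotonicity and local or directional error bounds are examples.

**4.1. Reduction to an Euler scheme.** Fix a rational $\kappa>0$ with $\kappa\bar\lambda\le1/100$. We use Lipschitz mappings of the form

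$$F=\kappa\alpha G,\qquad 0<\alpha(y)\le1,\qquad\|G(y)-y\|\le\tfrac14\|y\|. \tag{4.1}$$

With $a_n=\kappa\lambda_n\alpha(y_n)\le1/100$, the iteration reads

$$y_{n+1}=x_n-a_nG(y_n),\qquad x_{n+1}=x_n-(1-\delta_{n+1})a_nG(y_n). \tag{4.2}$$

**Lemma 4.1.** *For a Lipschitz mapping* (4.1), *each orbit either has R-factors at most $1/2$ or satisfies, for all large $n$,*

$$\|x_n-y_n\|\le\tfrac1{40}\|y_n\|,\qquad\|x_{n+1}\|\le(1-a_n/5)\|x_n\|. \tag{4.3}$$

*In particular, if $\alpha(y_n)=1$ for all large $n$, both R-factors are at most $q=1-\kappa\underline\lambda/5$.*

*Proof.* For $n\ge2$, relation (4.2) gives
$$\|x_n-y_n\|\le\tfrac1{80}\|y_{n-1}\|,\qquad\|y_{n+1}-y_n\|\le\tfrac1{80}(\|y_{n-1}\|+\|y_n\|).$$
If $\|y_n\|<\|y_{n-1}\|/2$ for all $n\ge2$, the first alternative holds. Otherwise $\|y_{n-1}\|\le2\|y_n\|$ for some $n\ge2$, and the second estimate carries this inequality to all later indices. This proves the first part of (4.3). It follows that $\|G(y_n)-x_n\|\le\|x_n\|/3$. The second part now follows from (4.2) and $1-\delta_{n+1}\ge1/3$. □

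Let $V\colon\mathbb R^{d-1}\to\mathbb R^{d-1}$ be semialgebraic and Lipschitz with compact support. Let $\Gamma\subset\mathbb R^{d-1}$ be nonempty, compact and semialgebraic. For $y=t(1,\xi)$ with $t>0$, define

$$U(y)=t(0,V(\xi)),\qquad\alpha(y)=\min\big\{1,\max\{t,\,4\operatorname{dist}(\xi,\Gamma)\}\big\}. \tag{4.4}$$

If the first coordinate of $y$ is not positive, put $U(y)=0$ and $\alpha(y)=1$.

The mapping $U$ is positively homogeneous and locally Lipschitz away from $0$, hence Lipschitz. After multiplying $V$ by a small constant, we may assume that

$$\sup\|V\|\le\tfrac1{100},\qquad\operatorname{Lip}U\le\tfrac14 . \tag{4.5}$$

Put $G=I-U$ and $F=\kappa\alpha G$. Then $G$ is strongly monotone and $G(0)=0$. Multiplication by a positive function does not change the sign of $\langle G(x),y-x\rangle$, so $F$ satisfies (B1) and (B3).

The function $\alpha$ is locally Lipschitz away from $0$, with $\|\nabla\alpha(y)\|=O(1/\|y\|)$ almost everywhere. Hence (B2) holds, with a Lipschitz constant depending only on $\kappa$ and $\Gamma$. For $\xi\in\Gamma$ we have $\|F(t(1,\xi))\|=O(t^2)$, so (1.3) fails.

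Denote the first coordinates of $y_n$ and $x_n$ by $t_n$ and $s_n$. If $t_n>0$, write $y_n=t_n(1,\xi_n)$.

**Lemma 4.2.** *Let $F$ be defined by* (4.4), (4.5). *Suppose that $t_n>0$ and $|s_n-t_n|\le t_n/4$ for $n=n_1\geq1$. Then the same holds for all $n\ge n_1$, and there are numbers $\tau_n$ and vectors $\hat\xi_n$, $n\ge n_1$, such that*

$$\hat\xi_{n+1}=\hat\xi_n+\tau_nV(\xi_n), \tag{4.6}$$

$$\|\hat\xi_{n+1}-\xi_{n+1}\|\le2a_n\big(\|\hat\xi_n-\xi_n\|+\|V(\xi_n)\|\big). \tag{4.7}$$

*Inequality* (4.7) *also holds for each block of coordinates separately. Moreover, $|\tau_n|\le2a_n$, we have $\tau_n\ge a_n/5$ if $n\ge n_0$, and $\sum\tau_n=\infty$. If $x_{n_1}=y_{n_1}$, then $\hat\xi_{n_1}=\xi_{n_1}$.*

*Proof.* By (4.2) and induction,
$$0.74\,t_n\le t_{n+1}=s_n-a_nt_n\le1.25\,t_n,\qquad 0\le s_{n+1}-t_{n+1}\le a_nt_n\le t_{n+1}/74 .$$
Write $x_n=s_n(1,\xi_n')$ and $g_n=V(\xi_n)+\xi_n'-\xi_n$. Then $G(y_n)=t_n(1,\xi_n'-g_n)$, and (4.2) becomes
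$$\xi_{n+1}=\xi_n'+k_ng_n,\qquad\xi_{n+1}'=\xi_n'+h_ng_n,$$
where
$$k_n=\frac{a_nt_n}{t_{n+1}},\qquad h_n=\frac{(1-\delta_{n+1})a_nt_n}{s_{n+1}}.$$
Here $0\le h_n\le k_n\le1/74$ and $0.8a_n\le k_n\le1.36a_n$. For $n\ge n_0$ we also have $h_n\ge0.3k_n$.

By the contraction principle, the backward recursion
$$\tau_n=h_n-(k_n-h_n)\tau_{n+1}$$
has a bounded solution, and $\sup|\tau_n|\le1/73$. Hence $|\tau_n|\le k_n$, and $\tau_n\ge k_n/4$ for $n\ge n_0$.

Put $\hat\xi_n=\xi_n'+\tau_n(\xi_n'-\xi_n)$. Since $\xi_{n+1}'-\xi_{n+1}=-(k_n-h_n)g_n$, we get $\hat\xi_{n+1}=\xi_n'+\tau_ng_n$, which is (4.6). The same identity, together with $\hat\xi_n-\xi_n=(1+\tau_n)(\xi_n'-\xi_n)$, gives (4.7) in each block.

Finally, $s_{n+1}\ge(1-2a_n)s_n$. If $\sum a_n$ were finite, then $s_n$, $t_n$ and $\alpha(y_n)$ would be bounded away from zero. So would $a_n$, which is absurd. Thus $\sum\tau_n=\infty$. □

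**4.2. The construction.** Let $Q$ have degree $D\ge1$, let $S$ be the sum of the absolute values of its coefficients, and put $\ell=200DS$. For $b\in\mathbb R^9$ put $\phi=\phi(b)=\max\{0,1-\|b\|\}$. If $\|b\|<1$, define for $1\le j\le9$
$$\omega_j=\frac{|b_j|}{\phi},\qquad\nu=\frac{\phi^\ell}{\ell},\qquad A_j=(1+4\omega_j^2)\max\{0,1-2|Q(\omega)|\}.$$
The vector $\omega$ ranges over $[0,\infty)^9$. Since $1+\|\omega\|=1/\phi$,

$$\nu A_j\le4\phi^{\ell-2}/\ell\le1/50. \tag{4.8}$$

For $z=(z^0,\dots,z^9)\in\mathbb C^{10}$, let $\dot z=W_b(z)$ be the system

$$\dot z^0=iz^0,\qquad\dot z^j=(2i\omega_j-\nu)z^j+\nu A_j|\operatorname{Re}z^0|\quad(1\le j\le9). \tag{4.9}$$

**Lemma 4.3.** *Let $\|b\|<1$.*

(i) *If $\omega\in\mathbb N^9$ and $Q(\omega)=0$, then* (4.9) *has a periodic solution $Z$ with $Z^0(\vartheta)=e^{i\vartheta}$ and $0.6\le|Z^j(\vartheta)|\le1.1$ for all $\vartheta$ and $j\ge1$.*

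(ii) *If a solution bounded on $\mathbb R$ satisfies, at some time, $|z^0|\le6$ and $|z^j|\ge1/4$ for all $j\ge1$, then $Q$ has a zero in $\mathbb N^9$.*

(iii) *The flow $\Phi_\vartheta$ of* (4.9) *is Lipschitz, uniformly in $\vartheta\ge0$.*

*Proof.* We have
$$|\cos\vartheta|=\sum_{k\in\mathbb Z}\beta_ke^{2ik\vartheta},\qquad\beta_k=\frac{2(-1)^{k+1}}{\pi(4k^2-1)},\qquad\sum_{k\in\mathbb Z}|\beta_k|=\frac4\pi .$$
Since $\nu>0$, the solutions bounded on $\mathbb R$ are, up to a shift of time,

$$z^0=\rho e^{i\vartheta},\qquad z^j=\rho A_j\sum_{k\in\mathbb Z}\frac{\nu\beta_k\,e^{2ik\vartheta}}{\nu+2i(k-\omega_j)},\qquad\rho\ge0. \tag{4.10}$$

(i) Take $\rho=1$. The term with $k=\omega_j$ has modulus $A_j|\beta_k|\in[2/\pi,10/(3\pi)]$. By (4.8), the other terms add up to at most $1/50$ in modulus.

(ii) By (4.10), $A_j>0$, so $|Q(\omega)|<1/2$. Moreover, (4.10) and (4.8) give
$$\operatorname{dist}(\omega_j,\mathbb Z)\le24\nu A_j\le96\phi^{\ell-2}/\ell .$$
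Let $k\in\mathbb N^9$ be an integer point nearest to $\omega$. On the segment $[\omega,k]$ all coordinates lie in $[0,1/\phi]$, so $\sum_j|\partial_jQ|\le DS\phi^{1-D}$ there. Thus $|Q(k)-Q(\omega)|\le96DS/\ell<1/2$. The integer $Q(k)$ has modulus less than one, so it vanishes.

(iii) The difference $\Delta$ of two solutions has constant $|\Delta^0|$. Variation of constants gives $|\Delta^j(\vartheta)|\le|\Delta^j(0)|+A_j|\Delta^0(0)|$ for $\vartheta\ge0$. □

Write $\xi=(b,v,z,w)\in\mathbb R^9\times\mathbb R\times\mathbb C^{10}\times\mathbb R=\mathbb R^{31}$, and put
$$\chi(\xi)=\min\{1,\max\{0,13-\|\xi\|\}\},$$
$$H(\xi)=4\operatorname{Re}z^0+\psi(w),\qquad\psi(w)=|w+3|-|w-3|-w .$$
Thus $\psi(w)$ equals $-6-w$, $w$ and $6-w$ on $(-\infty,-3]$, $[-3,3]$ and $[3,\infty)$, respectively. Define

$$V(\xi)=\varepsilon\chi(\xi)\big(0,\ -v^2,\ |v|\phi(b)^\ell W_b(z),\ H(\xi)\big), \tag{4.11}$$

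$$\Gamma=\big\{\xi\colon\|\xi\|\le5,\ \operatorname{Re}z^0\ge\tfrac12,\ |z^j|\ge\tfrac12\ (1\le j\le9),\ |w|\le\tfrac14\big\},$$

where $\phi^\ell W_b$ is read as zero if $\|b\|\ge1$.

The coefficients of $W_b$ and their gradients in $b$ are $O(\phi^{-D-3})$, and $\ell\ge D+4$. Hence $V$ is Lipschitz. It is also semialgebraic and compactly supported. Let $\varepsilon$ be the first of $1,\frac12,\frac13,\dots$ for which (4.5) holds. It is computable by Lemma 2.2 (i).

Let $F_Q$ be the mapping obtained from $V$ and $\Gamma$ in Subsection 4.1. It is computable from $Q$, satisfies (B1)–(B3), and violates (1.3). Since $\Gamma$ does not depend on $Q$, neither does the bound on its Lipschitz constant. Therefore the number $q$ of Lemma 4.1 can be taken independent of $Q$.

The algorithm is slow only when $\xi_n$ is near $\Gamma$. The block $b$ stores a candidate zero of $Q$, and the oscillators $z^j$ test it. The variable $v$ slows the oscillators so that the discretization errors are summable. The variable $w$ is a relay, which prevents an orbit from resting near $\Gamma$ when the oscillators stop.

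**4.3. Proof of Theorem 4.1.** Consider an orbit to which Lemma 4.2 applies. We denote the blocks of $\hat\xi_n$ by hats and put
$$\chi_n=\chi(\xi_n),\qquad\gamma_n=\varepsilon\tau_n\chi_n|v_n|\phi(b_n)^\ell .$$
By (4.6), $\hat b_n$ is constant, and

$$\hat v_{n+1}=\hat v_n-\varepsilon\tau_n\chi_nv_n^2,\qquad\hat z_{n+1}=\hat z_n+\gamma_nW_{b_n}(z_n),\qquad\hat w_{n+1}=\hat w_n+\varepsilon\tau_n\chi_nH(\xi_n). \tag{4.12}$$

Let $n_2=\max\{n_0,n_1\}$. For $n\ge n_2$ we have $0\le\gamma_n\le\tau_n\chi_n|v_n|$, and (4.7) gives
$$\|\hat z_{n+1}-z_{n+1}\|\le\tfrac1{50}\|\hat z_n-z_n\|+K\tau_n\chi_n|v_n|,$$
with $K$ independent of the orbit. Since $(\tau_n\chi_nv_n)^2\le(\hat v_n-\hat v_{n+1})/\varepsilon$, squaring and summing yields

$$\sum_{n\ge n_2}\big(\gamma_n^2+\|\hat z_n-z_n\|^2\big)\le K\Big(\|\hat z_{n_2}-z_{n_2}\|^2+\hat v_{n_2}-\inf_{n\ge n_2}\hat v_n\Big). \tag{4.13}$$

By (4.5)–(4.7) we also have

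$$\|\hat\xi_n-\xi_n\|\le\tfrac1{100},\qquad\|\hat\xi_{n+1}-\hat\xi_n\|\le\tfrac1{100}|\tau_n|\le\tfrac1{100} \tag{4.14}$$

for all large $n$, and for all $n\ge n_1$ if $\hat\xi_{n_1}=\xi_{n_1}$.

*Proof of* (i). Assume that $Q$ has no zero in $\mathbb N^9$. By Lemma 4.1, it suffices to exclude an orbit that satisfies (4.3) and has $\alpha(y_n)<1$ infinitely often. Call these indices *visits*. At a visit, $t_n>0$ and $\operatorname{dist}(\xi_n,\Gamma)<1/4$, so

$$\|\xi_n\|<6,\qquad\operatorname{Re}z_n^0>\tfrac14,\qquad|z_n^j|>\tfrac14\ \ (j\ge1),\qquad|w_n|<\tfrac12. \tag{4.15}$$

At a late visit, (4.3) gives $|s_n-t_n|\le\|y_n\|/40\le t_n/4$. Thus Lemma 4.2 applies.

The point $\hat\xi_n$ moves only when $\|\xi_n\|\le13$. By (4.14), both $\{\hat\xi_n\}$ and $\{\xi_n\}$ are therefore bounded. Then (4.13) gives $\gamma_n\to0$ and $\hat z_n-z_n\to0$. By (4.7), $b_n$ converges geometrically to the constant value $b$ of $\hat b_n$.

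*Case 1: $\sum\gamma_n=\infty$.* Then $\|b\|<1$, since otherwise $\phi(b_n)\le\|b_n-b\|$ would make $\gamma_n$ summable. Hence
$$\hat z_{n+1}=\hat z_n+\gamma_n(W_b(\hat z_n)+o(1)).$$
Take a cluster point of $\hat z_n$ along the visits. By Lemma 2.4 it lies on a solution of (4.9) that is bounded on $\mathbb R$. By (4.15) and Lemma 4.3 (ii), $Q$ has a zero in $\mathbb N^9$, a contradiction.

*Case 2: $\sum\gamma_n<\infty$.* Since $\hat z^0_{n+1}-\hat z^0_n=i\gamma_nz_n^0$, the sequence $z_n^0$ converges. By (4.15), $4\operatorname{Re}z_n^0\ge0.9$ for large $n$. Consequently, for large $n$,

$$|\hat w_n|\le0.7\quad\Longrightarrow\quad\hat w_{n+1}-\hat w_n\ge\varepsilon\tau_n\chi_n/10. \tag{4.16}$$

If $\hat w_n>0.6$ at a large index, then (4.14) and (4.16) keep $\hat w_n$ above $0.6$ forever, and no further visit occurs. So, from a late visit onwards, $\hat w_n$ is nondecreasing and stays in $[-0.51,0.6]$.

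Now (4.16) gives $\sum\tau_n\chi_n<\infty$, hence $\sum\tau_n\|V(\xi_n)\|<\infty$. By (4.6), (4.7) and $a_n\le5\tau_n$, the sequence $\hat\xi_n$ converges and $\hat\xi_n-\xi_n\to0$. The limit has norm at most 6, so $\chi_n=1$ for large $n$. This contradicts $\sum\tau_n=\infty$ and proves (i).

*Proof of* (ii). Let $Q(k)=0$ with $k\in\mathbb N^9$. Put $b=k/(1+\|k\|)$, so that $\omega=k$, and take $Z$ from Lemma 4.3 (i). For any $t_1>0$ and a small $v_1>0$, start from
$$x_0=y_0=y_1=t_1(1,\xi_1),\qquad\xi_1=(b,\,v_1,\,Z(0),\,10).$$
Lemma 4.2 applies with $n_1=1$ and $\hat\xi_1=\xi_1$. In particular, $b_n=b$ for all $n$. The constants implied by $O(\cdot)$ below do not depend on $v_1$ or $t_1$.

Since $H(\xi_1)=0$, we have $V(\xi_1)=O(v_1)$. As $V$ is Lipschitz and $n_0$ is fixed, (4.6) and (4.7) show that $\xi_n$ and $\hat\xi_n$ equal $\xi_1+O(v_1)$ for $n\le n_0$. The $v$-component of $V(\xi_n)$ is then $O(v_1^2)$ at these indices. Thus $v_{n_0}$ and $\hat v_{n_0}$ equal $v_1+O(v_1^2)$.

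From now on let $n\ge n_0$. For small $v_1$ we claim that

$$0<\hat v_n\le2v_1\le1,\qquad|v_n-\hat v_n|\le\hat v_n/2. \tag{4.17}$$

This holds at $n_0$. If it holds at $n$, then $v_n^2\le\frac94\hat v_n$. So (4.12) and (4.7) give
$$0.95\,\hat v_n\le\hat v_{n+1}\le\hat v_n,\qquad|v_{n+1}-\hat v_{n+1}|\le\tfrac1{50}\big(\tfrac12+\tfrac94\big)\hat v_n,$$
which proves the claim.

By (4.17), the sum in (4.13) is $O(v_1)$. When $\gamma_n\ne0$ we have $\|z_n\|\le13$, and therefore
$$\hat z_{n+1}=\Phi_{\gamma_n}(\hat z_n)+O\big(\gamma_n^2+\gamma_n\|\hat z_n-z_n\|\big).$$
These errors add up to $O(v_1)$. Put $\vartheta_n=\sum_{j=n_0}^{n-1}\gamma_j$. By Lemma 4.3 (iii), the flow magnifies each error by at most a fixed factor, so $\hat z_n=Z(\vartheta_n)+O(v_1)$ uniformly in $n$. Using (4.13) once more, we fix $v_1$ so small that

$$\|z_n-Z(\vartheta_n)\|\le\tfrac1{100}\quad\text{for all }n\ge n_0. \tag{4.18}$$

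By (4.14) and (4.18), $H(\xi_n)<0$ if $\hat w_n\ge11$, and $H(\xi_n)>0$ if $\hat w_n\le-11$. Hence $|\hat w_n|\le11.01$. Since $\|b\|^2+v_n^2+\|z_n\|^2\le16$, it follows that $\|\xi_n\|\le12$, so $\chi_n=1$.

Now (4.12), (4.17) and $\sum\tau_n=\infty$ give $\hat v_n\to0$. Since $\hat v_{n+1}\ge(1-\frac32\varepsilon\tau_nv_n)\hat v_n$, this forces $\sum\tau_nv_n=\infty$. Thus $\vartheta_n$ increases to infinity, with increments $\gamma_n=o(\tau_n)$. In particular, the sum of the $\tau_n$ for which $\vartheta_n$ lies in an interval of fixed length tends to infinity as the interval moves to infinity.

For a large integer $j$, consider the indices with $\vartheta_n\in[(2j-1)\pi,2j\pi]$. Along them $\cos\vartheta_n$ increases. We use (4.14) and (4.18) on three parts of this interval.

(a) If $\cos\vartheta_n\le-0.9$ and $\hat w_n>-3$, then $H(\xi_n)\le-1/2$. Since $\hat w_n$ is bounded and $j$ is large, $\hat w_n\le-3$ at some index with $\cos\vartheta_n\le-0.9$.

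(b) If $\cos\vartheta_n\le0.6$ and $-3.1\le\hat w_n\le-3$, then $H(\xi_n)<0$. Hence the inequality $\hat w_n\le-3$ persists up to and including the first index with $\cos\vartheta_n>0.6$.

(c) If $\cos\vartheta_n\ge0.9$ and $\hat w_n<3$, then $H(\xi_n)\ge1/2$. Hence $\hat w_n\ge3$ at some index with $\cos\vartheta_n\ge0.9$.

So $\hat w_n$ crosses $[-1/5,1/5]$ while $\cos\vartheta_n>0.6$. At the indices of this crossing, (4.14), (4.18) and Lemma 4.3 (i) give $\xi_n\in\Gamma$. By (4.14), the corresponding $\tau_n$ add up to at least one.

For $\xi_n\in\Gamma$ we have $\alpha(y_n)\le t_n$, so $\tau_n\le2a_n\le t_n$. A crossing occurs for every large $j$, and therefore $\sum t_n=\infty$. Finally, $\|y_n\|\ge t_n$ and $\|x_n\|\ge s_n\ge\frac34t_n$. □

## 5. Examples

Each of the following variational inequalities has property (R) for every admissible choice of the parameters, and violates (1.3). Each fails exactly one hypothesis of Theorem 3.1.

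**Problem 5.1** (several solutions). Let $C=[0,1]^2$ and $F(s,t)=(-t^2,\,2st+t^2)$. This is a variant of the standard example of a critical multiplier [7]. The symmetric part of the Jacobian is $\operatorname{diag}(0,2s+2t)$, so $F$ is monotone on $C$. The solution set is $[0,1]\times\{0\}$. Since $r(0,t)\le\sqrt2\,t^2$, condition (1.3) fails.

Write $x_n=(s_n,t_n)$ and $y_n=(s_n',t_n')$. For starting points in $C$,
$$s_{n+1}'=\min\{1,s_n+\lambda_n(t_n')^2\},\qquad t_{n+1}'=\max\{0,t_n-\lambda_n(2s_n'+t_n')t_n'\}.$$
Thus $s_n$ is nondecreasing and $t_n$ is nonincreasing for $n\ge1$. If $s_n=0$ for all $n\ge1$, then $y_n=0$ for large $n$.

Otherwise $s_n'\ge s_*>0$ for large $n$. For such $n$, either $t_{n+1}'\le t_n/2$, or $t_{n+1}'>t_{n+1}/2$ and hence $t_{n+2}'\le\max\{0,1-\underline\lambda s_*\}t_{n+1}$. Since $\delta_n\le2/3$, the sequence $t_n$ decreases by a fixed factor every two steps. Finally, $0\le s_{n+1}-s_n\le\bar\lambda t_{n-1}^2$, so (R) holds.

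**Problem 5.2** (data that are not semialgebraic). Let $C=\mathbb R$, $\rho_j=e^{-j^4}$ and $I_j=[\rho_j/j,2\rho_j]$ for $j\geq1$. Let $F$ be the odd continuous function that is constant on $[\rho_j/j,\rho_j]$, affine on $[\rho_j,2\rho_j]$, and equal to $\kappa y$ for $y\ge0$ outside these intervals. It is nondecreasing, Lipschitz and of the form (4.1) with $G=I$. Since $F(\rho_j)=\kappa\rho_j/j$, condition (1.3) fails.

Consider an orbit satisfying (4.3). As $\alpha\ge1/j$ on $I_j$, there are $O(j^2)$ indices with $|y_n|\in I_j$. If $|x_n|\ge e^{-n}$, then, apart from finitely many initial steps, only intervals with $j=O(n^{1/4})$ have been met before step $n$. So $\alpha<1$ at only $O(n^{3/4})$ earlier indices. Hence $|x_n|\le\max\{e^{-n},q^{n-o(n)}\}$, and (R) holds.

**Problem 5.3** (a pseudomonotone mapping in the plane). In (4.4) take $d=2$, $\Gamma=\{0\}$ and $V(\xi)=\varepsilon\max\{0,1-|\xi|\}$, with $\varepsilon>0$ small enough for (4.5). The resulting mapping satisfies (B1)–(B3) and violates (1.3).

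Suppose that an orbit satisfies (4.3) and has $\alpha(y_n)<1$ infinitely often. At these indices $|\xi_n|<1/4$, so Lemma 4.2 applies. For large $n$, the sequence $\hat\xi_n$ is nondecreasing and within $1/100$ of $\xi_n$. Thus $|\xi_n|\le1/2$ for all large $n$, and $\hat\xi_{n+1}\ge\hat\xi_n+\varepsilon\tau_n/2$. This contradicts $\sum\tau_n=\infty$. By Lemma 4.1, (R) holds.

## 6. Conclusions

For finite-dimensional semialgebraic problems of Lipschitz type with a unique solution, we have located the limit of the linear rate theory of the modified golden ratio algorithm. Under monotonicity, the error bound is exactly the condition for R-linear convergence from all starting points. Under pseudomonotonicity the error bound is not necessary even in the plane, and in dimension 32 no algorithmically verifiable condition characterizes this property.

The mappings $F_Q$ are Lipschitz but not smooth, and the dimension 32 is not claimed to be minimal. We leave open whether (R) is decidable for pseudomonotone polynomial mappings on polyhedra, and for monotone semialgebraic problems with several solutions.
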